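# The Exact Scope of the Lattice Theorem for the Hiders' Game

Claude

*Autonomous unpublished manuscript*

## Abstract

Imagine informants who want well-connected contacts, but few of them. In the hiders' game of Polevoy and Michalak, $n$ such players link to each other and to $m$ passive nodes, and may introduce their passive neighbours to one another. The main theorem on this game asserts that its pairwise Nash stable networks (PANS) form a lattice, also under deviations by up to $k$ players, and computes joins in time exponential in $m$. We show that the assertion is false in general and find its exact scope. Let $\Delta$ be the largest number of other passive nodes that a passive node does not know initially. The lattice exists for all sets of players and all costs if and only if $k=1$ and $\Delta\le1$, or $k=2$ and $m=0$. In these cases we compute joins and meets in optimal time $O((n+m)^2)$. On every initial network, we obtain the same conclusions for the PANS that are stable regardless of who makes the introductions, provided the least cost lies outside $[m,m+\Delta]$. Without such restrictions, every finite poset with a top and a bottom occurs as an interval of stable networks, recognising a PANS is NP-complete, and deciding whether two PANS have a join is NP-hard.

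## 1. Introduction

A mole in a company gains from knowing people who know many others, yet each acquaintance makes her easier to notice. She can also improve her contacts by introducing them to one another. Polevoy and Michalak [1] turned this trade-off into a network formation game among $n$ *players* and $m$ passive *non-players*.

Their main theorem [1, Theorem 1] says that the PANS form a lattice under edge inclusion, and [1, Theorem 2] says the same of the networks that resist coalitions of size $k$. Their bound for computing the join of two PANS is $O((n+m)^3n(n+m^22^m))$.

Neither theorem can be strengthened as it stands, because both are false in general. There are two causes. A player can free-ride on introductions made by someone else, and a coalition member can accept a loss-making link to become attractive to another member. We replace the two theorems with a necessary and sufficient condition, and we make the lattice operations quadratic whenever it holds. We also show that, in general, intervals of stable networks can have any order structure, and that minimal upper bounds cannot be found in polynomial time unless P = NP.

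Table 1 lists the results, with $\Delta$ as in the abstract and $\alpha_1$ the least cost of a link. Appendix A contains the deferred proofs, and Appendix B locates the faulty steps in [1].

| Sec. | Contribution | Results |
|---|---|---|
| 3.1 | A lattice for all players and costs iff $k=1,\Delta\le1$ or $k=2,m=0$ | Thm. 1 |
| 3.2 | Quadratic lattice operations for PANS if $\Delta\le1$, and for robust PANS if $\alpha_1\notin[m,m+\Delta]$ | Thm. 2, Cor. 1 |
| 3.3 | In the same settings, a lattice for every $k$ if coalitions use only safe additions | Prop. 3 |
| 3.4 | A least and a greatest PANS in every game | Prop. 4 |
| 4.1 | Arbitrary intervals on every original graph if $k\ge2$ and $k+m\ge3$ | Thm. 3 |
| 4.2 | Arbitrary intervals and NP-hardness for $k=1$, even with equal costs | Thm. 4 |

*Table 1: Overview of the results.*

## 2. The Model

**2.1 The game:** We use the game of [1] unchanged. The players are $N=\{1,\dots,n\}$, $n\ge2$, with costs $0\le\alpha_1\le\dots\le\alpha_n$. The *original graph* $G_0$ has edges only inside the set $M$ of non-players, and these edges are permanent. All graphs on $N\cup M$ below contain $G_0$.

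Each player proposes links and introduces pairs of non-players. A link between two players needs both proposals, whereas a link to a non-player needs one. An introduction creates its edge if the introducer is linked to both ends. The utility of player $i$ is
$$u_i(G)=\sum_{j:\,ij\in G}(\deg j-\alpha_i).$$

A *link* is an edge with a player end. The *value* of $ij$ for $i$ is $\deg j-\alpha_i$, and a link *pays* if its value is nonnegative for each of its player ends. We write $A_i$ for the non-player neighbours of $i$. A non-player is *reached* if it has a player neighbour.

A *gap* is a pair of non-players that is not an edge of $G_0$. It is *filled* in $G$ if it is an edge of $G$. Thus $\Delta$ is the largest number of gaps at one node, with $\Delta=0$ if $m=0$. We put
$$\beta=\alpha_1-m.$$

**Observation 1.** If all links of $G$ pay, no player is better off in a subgraph of $G$. Indeed, passing to a subgraph removes nonnegative terms and raises no term.

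**2.2 Solution concepts:** A coalition's deviation is *profitable* if no member loses and some member gains. A graph is a *$k$-PANS* if it results from a profile at which no coalition of at most $k$ players has a profitable deviation and no two players can profitably add their link. A *PANS* is a $1$-PANS. Graphs are ordered by edge inclusion.

A graph does not record who made the introductions. An *ownership* assigns each filled gap to a player adjacent to both its ends. In the corresponding *exact profile*, each player proposes exactly her links and introduces exactly the pairs she owns. For $D\subseteq A_i$, let $\operatorname{cut}_i(D)$ count the gaps owned by $i$ with exactly one end in $D$.

**Lemma 1.** A graph is a PANS if and only if it has an ownership for which the following hold.

- **(P)** All links between players pay. Distinct players $i,j$ are adjacent whenever $\deg i+1\ge\alpha_j$ and $\deg j+1\ge\alpha_i$, with at least one inequality strict.
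- **(A)** No player gains by linking to a further, possibly empty, set of non-players and introducing all her non-player neighbours to one another.
- **(D)** $\sum_{a\in D}(\deg a-\alpha_i)+\operatorname{cut}_i(D)\ge0$ for all $i\in N$ and $D\subseteq A_i$.

For a given ownership and rational costs, whether all three hold can be tested in polynomial time.

We call a PANS *robust* if (D) holds for every ownership. In particular, a PANS whose links all pay is robust.

## 3. The Lattice and Its Computation

**3.1 When the lattice exists:** Our main result is the following dichotomy.

**Theorem 1.** Fix the original graph on $M$ and an integer $k\ge1$. The $k$-PANS form a lattice for every set of players and all costs if and only if
$$k=1\text{ and }\Delta\le1,\qquad\text{or}\qquad k=2\text{ and }m=0.$$
In these cases the least element, the greatest element, joins and meets are computable in time $O((n+m)^2)$.

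The "if" part and the running time follow from Theorem 2 and Proposition 2. The "only if" part follows from Proposition 1 for $k=1$ and from Theorem 3 for $k\ge2$. We begin with the effect of free-riding.

**Example 1.** Take six players of cost $4.5$ and three non-players $a,b,c$ with no original edges. If everybody links to $a$ and $b$, and these two are introduced, each player gets $5$. One player can raise this to $5.5$ by linking to $c$ and introducing it to $a$ and $b$. The others then enjoy the new edges for free, and linking to $c$ would cost each of them $0.5$. So somebody must link to $c$, but no particular player must.

**Proposition 1.** Let $\Delta\ge2$ and $n\ge2m$, and let all costs equal $\alpha=m+\beta$ with $1\le\beta<\Delta$. Then neither the PANS nor the robust PANS form a lattice.

*Proof.* Let $c$ be a non-player with $\Delta$ gaps. For $a\in M\setminus\{c\}$, let $X_a$ consist of $G_0$ and links from all players to $a$. In $Y_i$, the set $M$ is a clique, all players link to all of $M\setminus\{c\}$, and only $i$ links to $c$. No two players are adjacent in these graphs.

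We show that all of them are robust PANS. Condition (P) holds because, of any two players, one has degree at most $m-1<\alpha-1$.

In $X_a$ all links pay, since $n\ge2m>\alpha$. A newly linked non-player would get degree at most $m$ and raise $\deg a$ by at most one. It therefore contributes at most $1-\beta\le0$, which gives (A).

In $Y_i$, a further link to $c$ has value $1-\beta\le0$, which gives (A). The link $ic$ has value $-\beta$, and every other link has value $n-1-\beta>\beta$. So (D) can fail only for $D=\{c\}$. Every ownership gives $i$ all gaps at $c$, and $\Delta-\beta>0$, so (D) holds.

A meet of $Y_1$ and $Y_2$ would contain every $X_a$ and leave $c$ unreached. The gaps at $c$ would then be unfilled. Any player would gain at least $\Delta-\beta>0$ by linking to $c$ and filling them, a contradiction. ∎

**3.2 Quadratic algorithms:** We treat two settings together.

**Theorem 2.**

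(I) If $\Delta\le1$, the PANS form a non-empty lattice.

(II) For every original graph, if $\alpha_1\notin[m,m+\Delta]$, the robust PANS form a non-empty lattice.

In both settings, the least element, the greatest element, joins and meets are computable with $O((n+m)^2)$ operations.

The bound is optimal for explicit output, which can have that many edges. By Proposition 1, the excluded interval in (II) must contain $[m+1,m+\Delta)$, whatever the original graph.

Below, *stable* means PANS in setting I and robust PANS in setting II. We describe stability by monotone conditions on single edges. A graph is *closed* if it obeys these rules:

- **(R1)** Player $i$ is adjacent to $a\in M$ whenever $\deg a+1>\alpha_i$.
- **(R2)** The second sentence of (P) holds.
- **(R3)** Any two reached non-players are adjacent.
- **(R4)** Player 1 is adjacent to $b\in M$ if $\beta<0$, or if $\beta<1$ and $b$ forms a gap with a reached node.

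Every premise survives the addition of edges. Hence applying the rules to $G$ until none adds an edge gives its least closed supergraph, $\operatorname{cl}(G)$.

In setting I only, call a non-paying link $ib$ with $b\in M$ *excused* if all other links into $b$ pay and there is a filled gap $ab$ with
$$ia\in G,\qquad \deg b+1\ge\alpha_i,\qquad \deg a+\deg b\ge2\alpha_i.$$
A link is *admissible* if it pays or is excused. A graph is *supported* if all its links are admissible and both ends of each filled gap are reached.

**Lemma 2.** In either setting, a graph is stable if and only if it is closed and supported.

**Lemma 3.** In either setting, an admissible link stays admissible when edges are added, and the closure of a supported graph is supported.

By Lemma 3, unions of supported graphs are supported. Since $G_0$ is supported, every graph $H$ has a largest supported subgraph, $\operatorname{core}(H)$.

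*Proof of Theorem 2.* By the two lemmas, $\operatorname{cl}(G_0)$ is the least stable graph. For stable $X$ and $Y$, the graph $\operatorname{cl}(X\cup Y)$ is stable and lies in every stable upper bound, so it is the join.

If $H$ is closed, then $\operatorname{cl}(\operatorname{core}H)$ is a supported subgraph of $H$, and so equals $\operatorname{core}H$. Thus $\operatorname{core}H$ is the largest stable subgraph of $H$. Taking $H$ complete gives the greatest element. Taking $H=X\cap Y$, which is closed, gives the meet. Appendix A implements $\operatorname{cl}$ and $\operatorname{core}$ in quadratic time. ∎

With equal costs, robustness is automatic in setting II.

**Corollary 1.** If all costs are equal and lie outside $[m,m+\Delta]$, every PANS is robust, so Theorem 2(II) applies to all PANS.

**3.3 Coalitions:** Without non-players, coalitions of two add no power.

**Proposition 2.** If $m=0$, the $2$-PANS are exactly the PANS.

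*Proof.* All links of a PANS $G$ pay. A deviation by $\{i,j\}$ from the exact profile yields a subgraph of $G+ij$. By Observation 1, it can be profitable only if it creates $ij$. The two gains are then at most $\deg j+1-\alpha_i$ and $\deg i+1-\alpha_j$, so profitability contradicts (P). The other inclusion holds by definition. ∎

For general $k$, the lattice survives if coalitions form only links that are worth having. A *safe addition* for a coalition $S$ at $G$ is a non-empty set $F$ of non-edges with two properties:

1. Each edge of $F$ joins two members of $S$, or a member and a non-player, or two non-players with a common neighbour from $S$ in $G\cup F$.
2. Each link of $F$ has positive value in $G\cup F$ for its player ends.

**Proposition 3.** In either setting of Theorem 2, let $\mathcal L_k$ consist of the stable graphs at which no coalition of at most $k$ players has a safe addition. Then $\mathcal L_1\supseteq\mathcal L_2\supseteq\cdots$ are non-empty lattices. All have the meet $\operatorname{core}(X\cap Y)$, and joins take time $n^k(n+m)^{O(1)}$.

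*Proof.* If $F$ is safe at $G$ and $G\subseteq H$, then $F\setminus H$ is empty or safe at $H$. So every supergraph of $G$ without safe additions contains $F$. Alternating $\operatorname{cl}$ with safe additions therefore gives the least closed supergraph that has none. Safe additions keep a graph supported, so the proof of Theorem 2 applies with this closure.

To find a safe addition for $S$, start from all candidate edges and repeatedly discard any that violates the definition. Both properties are monotone in $F$, so no edge of a safe addition is ever discarded. There are $O(n^k)$ coalitions and at most $(n+m)^2$ rounds. ∎

**3.4 The extreme PANS:** Existence of the extreme elements needs no restriction. The greatest one below was identified in [1, Proposition 5]. We give a proof that does not use the lattice theorem.

**Proposition 4.** Every game has a least PANS and a greatest PANS. The latter is a $k$-PANS for all $k$.

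*Proof.* If $\beta\ge0$, apply only (R2) to $G_0$, as long as possible. Every PANS contains the result. The result satisfies (P) and (D), and (A) holds because new links into $M$ would have value at most $m-\alpha_i\le0$.

If $\beta<0$, (A) forces player 1 to link to all of $M$ and forces $M$ to be a clique. It also implies (R1). So every PANS is closed and contains $\operatorname{cl}(G_0)$, which is a PANS by Theorem 2(II).

Let $p$ be the largest index with $\alpha_p\le p+m-1$, and let $K$ be the clique on $\{1,\dots,p\}\cup M$. If there is no such index, put $p=0$ and $K=G_0$. All links of $K$ pay.

In any outcome not contained in $K$, the last non-isolated player $i$ exceeds $p$. Her neighbours have degree at most $i+m-1<\alpha_i$, so her utility is negative. Such an outcome is not a PANS. Nor does it arise from a profitable deviation at an exact profile of $K$, since $i$ would have to take part. Observation 1 covers all other deviations. ∎

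## 4. Full Characterisation of the Intervals

An *interval* consists of all $k$-PANS between two comparable ones. It is a finite *bounded* poset, meaning one with a least and a greatest element. We show that every such poset occurs.

Given a finite bounded poset, number its non-least elements $1,\dots,r$, and map each element to the set of non-least elements weakly below it. This represents the poset as a family $\mathcal F$ of subsets of $[r]=\{1,\dots,r\}$ that contains $\emptyset$ and $[r]$.

**4.1 Coalitions:** Here the original graph is arbitrary.

**Theorem 3.** Fix an original graph and $k\ge2$ with $k+m\ge3$. For suitable players and costs, any given finite bounded poset is isomorphic to an interval of the $k$-PANS. In particular, the $k$-PANS need not form a lattice.

The idea is that one player's degree encodes a set $I$. If $I\notin\mathcal F$, she is just short of being accepted by a very popular player, and she takes a loss-making link to make up the difference.

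*Proof.* Put $e=k+m$ and take an integer $L>2^r+(k+1)e$. Let $q_v=2^vL$ for $1\le v\le r+1$, and let $W=q_{r+1}$. For $I\subseteq[r]$, define
$$q(I)=\sum_{v\in I}q_v,\qquad \delta(I)=W+q(I)+\bigl|\{J\subseteq[r]:J\notin\mathcal F,\ q(J)<q(I)\}\bigr|.$$
The numbers $q(I)$ are distinct multiples of $2L$. So the numbers $\delta(I)$ are ordered in the same way, are at least $2L$ apart, and lie in $[W,2W-L)$.

The players are:

- a *counter* $\ell$ of cost $L$;
- for each $v\le r+1$, a group $Q_v$ of $q_v$ players of cost $q_v$;
- for each $J\subseteq[r]$ outside $\mathcal F$, a *gatekeeper* $g_J$ of cost $\delta(J)+3/2$;
- a group $U$ of $3W$ players of cost $3W-1$.

The graph $G(I)$ consists of $G_0$, one clique on $U$ together with the gatekeepers, the cliques on $Q_v\cup\{\ell\}$ for $v\in I\cup\{r+1\}$, and the links $\ell g_J$ with $q(J)<q(I)$. In it, $\deg\ell=\delta(I)$ and all links pay. Moreover, $G(I)\subseteq G(I')$ if and only if $I\subseteq I'$. It remains to prove three claims.

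*Every PANS between $G(\emptyset)$ and $G([r])$ is some $G(I)$.* Let $v\le r$. A link inside $Q_v$ pays only if both ends have all their $q_v$ available links. Hence one such link forces the whole clique on $Q_v\cup\{\ell\}$. If there is none, the members of $Q_v$ have degree at most $1<L$, so they are not linked to $\ell$ either. This determines $I$.

Now $W+q(I)\le\deg\ell\le W+q(I)+2^r$. By (P), the link $\ell g_J$ is present if $q(J)<q(I)$ and absent if $q(J)>q(I)$. A link $\ell g_I$ would give $\deg\ell=\delta(I)+1$ and would not pay.

*If $I\notin\mathcal F$, then $G(I)$ is not a $k$-PANS.* If $m\ge1$, let $h$ be a non-player. Otherwise $k\ge3$, and we let $h$ be an isolated player, which exists because $I\ne[r]$. At any profile yielding $G(I)$, let $\ell$ link to both $g_I$ and $h$. Her degree becomes $\delta(I)+2$. So $g_I$ gains $1/2$, and $h$ gains if she is a player. The counter gains at least $3W-2L>0$.

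*If $I\in\mathcal F$, then $G(I)$ is a $k$-PANS.* Suppose at most $k$ players deviate profitably from the exact profile. Only they, among the players, can acquire links, and no degree rises by more than $e$. A member's old links pay and lead to players, so she gains at most $(k-1)e$ from them.

Say that $i$ *refuses* $j$ if $\deg j+ke<\alpha_i$ in $G(I)$. A new link to a refused node has value below $-(k-1)e$. Hence a member with new links has one to a node that she does not refuse.

Order the players in classes: $U$, the gatekeepers, $\ell$, the non-isolated groups $Q_v$ by decreasing size, and the isolated players. For a given player, consider her non-neighbours that are non-players or lie in her own or a later class. Their degrees are bounded as follows.

| Player | Bound on these degrees |
|---|---|
| member of $U$ | $2W$ |
| $g_J$ | $\delta(J)-2L$, because $J\ne I$ and $J\ne\emptyset$ |
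| $\ell$ or an isolated player | $m$ |
| non-isolated member of $Q_v$ | $q_v/2$ |

In each case she refuses them all. A player in the earliest class that acquires a link thus gives a contradiction. So no link is added, and consequently no gap is filled. By Observation 1, nobody gains. Pairwise stability follows because $k\ge2$.

The last assertion of the theorem holds because an interval of a lattice is a lattice, whereas some finite bounded posets are not. ∎

**4.2 Equal costs:** For $k=1$, the choice of ownership alone produces the same variety, and it also makes the game computationally hard.

**Theorem 4.** Consider games in which all costs equal $m+2$.

(a) Every finite bounded poset is isomorphic to an interval of the PANS of such a game.

(b) Deciding whether a graph is a PANS is NP-complete.

(c) Given two PANS, it is NP-hard to decide whether they have a join, to decide whether they have a meet, and to find a minimal PANS containing both.

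We make each player need a path of gaps of her own, and encode satisfiability by edge-disjoint paths in the manner of Even, Itai and Shamir [2].

*Proof.* Let $\varphi$ be a CNF formula with no variable repeated in a clause. Call its variables $1,\dots,r$ *visible* and the others *hidden*. We construct, in polynomial time, a game, a graph $X_\emptyset$ and $r$ optional links. Let $X_I$ be $X_\emptyset$ with the optional links indexed by $I$. The construction will satisfy:

$(*)$ $X_I$ is a PANS if and only if $\varphi$ has a satisfying assignment whose true visible variables are exactly those in $I$.

*The routing graph $R$.* Take disjoint edges $o'o''$, one for each occurrence $o$ of a literal.

For a clause $C$, add nodes $s_C,z_C$ and the edges $s_Co'$ and $o''z_C$ for all $o\in C$.

For a variable $v$, add nodes $s_v,y_v,z_v$, the edge $y_vz_v$, and two paths $\pi_v^0,\pi_v^1$ from $s_v$ to $y_v$. The path $\pi_v^x$ visits one fresh node and then traverses the edges $o'o''$ of all occurrences that $v=x$ makes false.

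*The players.* Each player $i$ has a set $B_i$ of nodes of $R$.

- The player of a clause $C$ has $s_C$, $z_C$ and the ends of the occurrence edges of $C$.
- The player of a hidden variable $v$ has the nodes of both paths and $z_v$.
- A visible variable $v$ has two players. Player $v^0$ has the nodes of $\pi_v^0$ and $z_v$. Player $v^1$ has the nodes of $\pi_v^1$.

A player's *source* is the $s$-node of her set, and her *sink* is its $z$-node, if any. Every node of $R$ lies in one or two sets, and every edge lies within some set. Add players with empty sets, if necessary, so that $n\ge4$.

*The non-players.* These are the nodes of $R$ and some *feeders* and *hubs*. A feeder belongs to one player $i$, has a target in $B_i$, and has three hubs of its own. The gaps are the edges of $R$ and the pairs joining a feeder to its target or its hubs. All other pairs of non-players are edges of $G_0$.

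In $X_\emptyset$ every gap is filled, and player $i$ links exactly to $B_i$, her feeders and all hubs. The optional link number $v$ is $v^1z_v$.

A link to a non-player $a$ with $t_a$ player neighbours has value $(m-1+t_a)-(m+2)=t_a-3$. For a node $a$ of $R$ adjacent to $i$, put
$$\sigma_i(a)=t_a-3+(\text{number of feeders of $i$ with target }a).$$
Since $t_a\le2$, we can choose the numbers of feeders so that, in $X_\emptyset$, $\sigma_i$ is $1$ at the source, $-1$ at the sink and $0$ elsewhere. Adding $v^1z_v$ makes $\sigma_{v^0}(z_v)=0$ and $\sigma_{v^1}(z_v)=-1$. It therefore passes the sink from $v^0$ to $v^1$.

*Proof of $(*)$.* Condition (P) holds, since players have degree at most $m$. Condition (A) holds, since $M$ is a clique and each missing link would have value $t_a-2\le0$.

For (D), fix the nodes of $R$ that lie in $D$, and minimise the left side over the other nodes. Player $i$ necessarily owns all four gaps at each of her feeders. Consider the joint contribution of one feeder, its hubs and these gaps.

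- If the feeder is in $D$, it contributes $-2$. Each of its hubs contributes at least $1$, through its value or through its gap. The total is at least $1$.
- If the feeder is not in $D$, the total is at least $1$ when its target is in $D$, and at least $0$ otherwise. Omitting its hubs gives equality.

Hubs of other players' feeders have positive value and are best omitted. So (D) says that, for every set $D\subseteq A_i$ of nodes of $R$,
$$\sum_{a\in D}\sigma_i(a)+(\text{number of edges of $R$ owned by $i$ that leave }D)\ge0.$$
This is automatic for a player without a sink. For any other player, it says that her edges of $R$ connect her source to her sink.

Consequently, $X_I$ is a PANS exactly when the players with sinks have edge-disjoint source–sink paths in $R$, each inside its player's neighbourhood. Unused edges can be assigned to any common neighbour.

Each variable must use all of one path $\pi_v^x$. The value $x$ is free for a hidden variable and is prescribed by $I$ for a visible one. A clause can then be routed exactly when one of its occurrence edges is unused, that is, when one of its literals is true. Routes of different clauses are disjoint. This proves $(*)$.

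*Part (a).* Use no hidden variables, and one clause to exclude each set outside $\mathcal F$. The graphs between $X_\emptyset$ and $X_{[r]}$ are exactly the $X_I$, so this interval is isomorphic to $\mathcal F$.

*Part (b).* Taking $r=0$ gives hardness, and Lemma 1 gives membership in NP.

*Part (c).* Given a formula $\psi$ in hidden variables, append $\neg x_1\vee\neg x_2\vee x_3\vee x_4$ to each clause, where $x_1,\dots,x_4$ are visible. Then $X_I$ is a PANS for all $I\ne\{1,2\}$, while $X_{\{1,2\}}$ is a PANS if and only if $\psi$ is satisfiable. We have
$$X_{\{1\}}\cup X_{\{2\}}=X_{\{1,2\}}=X_{\{1,2,3\}}\cap X_{\{1,2,4\}}.$$
A join of the left pair, or a meet of the right pair, would have to equal $X_{\{1,2\}}$. So each exists exactly when $\psi$ is satisfiable. Likewise, a minimal upper bound of the left pair equals their union exactly when $\psi$ is satisfiable. ∎

## 5. Related Work

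**5.1 Hiding and network formation:** Waniek et al. [3] study how a node can rewire a network to evade analysis. The game, the lattice question, and the scheme of growing a union and pruning an intersection are due to Polevoy and Michalak [1]. We know of no later work on this lattice. Pairwise stability comes from Jackson and Wolinsky [4], and Bloch and Jackson [5] compare it with its Nash variants. The free-riding in Example 1 resembles that in the local public goods games of Bramoullé and Kranton [6].

**5.2 Complementarities:** Obtaining lattices from monotone maps goes back to Tarski [7]. Under complementarity assumptions, Hellmann [8] proves that pairwise stable networks exist, Miyauchi [9] uses extremal stable networks for estimation, and Sadler and Golub [10] prove existence when players also choose actions. These models have no introductions. Our closure argument is of this standard kind. What is new is the reduction of stability to monotone conditions in Lemma 2, and the determination of when the lattice exists.

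**5.3 Universality and hardness:** Blair [11] realised all finite distributive lattices by stable matchings. En and Faenza [12] realised all finite lattices in markets with path-independent choice. Theorems 3 and 4 are analogous statements for bounded posets, with different constructions. The two paths per variable in Theorem 4 follow [2]. Lemma 1 uses the classical reduction of quadratic binary optimisation to minimum cuts [13].

## 6. Summary & Policy Recommendations

The lattice is guaranteed exactly in the cases of Theorem 1, and there it is cheap to compute with.

**6.1 For the players:** The advice of [1] to aim for the greatest PANS remains available, since that network always exists and resists all coalitions. Two stable networks, however, need not have a least stable extension. In the settings of Theorem 2 they do, and the rules (R1)–(R4) produce it.

**6.2 For the observer:** Testing whether an observed network is an equilibrium is NP-complete, even when the players and their costs are known. The test becomes polynomial once the ownership is known. It is therefore worth recording who introduced whom.

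## 7. Discussion & Future Work

Theorem 1 quantifies over all players and costs, so particular games outside its cases may still have lattices. We have not settled the robust PANS for $\beta\in[0,1)\cup\{\Delta\}$. We also leave open whether a least $k$-PANS always exists when $k\ge2$ and $k+m\ge3$. Our realisations of posets can be exponentially large, and smaller ones would be of interest. Finally, we do not know whether the factor $n^k$ in Proposition 3 is necessary.

## Appendix A. Omitted Proofs

*Proof of Lemma 1.* Suppose $G$ results from a profile witnessing that it is a PANS. Assign each filled gap to a player whose introduction creates it. Dropping a link to a player $j$ changes $u_i$ by $\alpha_i-\deg j$, and adding one changes it by $\deg j+1-\alpha_i$. This gives (P), and (A) is immediate.

If $i$ drops $D\subseteq A_i$, she loses $\sum_{a\in D}(\deg a-\alpha_i)$, plus one for each gap between $D$ and $A_i\setminus D$ that only she fills. She owns all such gaps, so (D) follows.

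Conversely, assume the three conditions and take the exact profile. Pairwise stability is part of (P). Player $i$ cannot create links to players on her own, and does not gain by dropping them. Her choices towards $M$ do not interact with those links.

If she links to $A\subseteq M$, it is best to introduce all of $A$. She then collects from $M$
$$f(A)=\sum_{a\in A}(t'_a+m-\alpha_i)-\operatorname{cut}_H(A).$$
Here $t'_a$ counts the other players adjacent to $a$, the graph $H$ consists of the gaps not filled by other players, and $\operatorname{cut}_H(A)$ counts the edges of $H$ leaving $A$.

By (A), the set $A_i$ is a clique, so she currently collects $f(A_i)$. Conditions (A) and (D) give $f(A\cup A_i)\le f(A_i)$ and $f(A\cap A_i)\le f(A_i)$. Cut functions are submodular, so
$$f(A)\le f(A\cup A_i)+f(A\cap A_i)-f(A_i)\le f(A_i).$$
Thus the profile is a Nash equilibrium.

This also shows that (A) and (D) together hold exactly when each player currently collects $\max f$. Maximising a linear function minus a cut function is a minimum cut problem [13], which gives the polynomial test. ∎

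The next proofs use a consequence of (R1):

$(\dagger)$ If some link into $a\in M$ pays, then player 1 is adjacent to $a$.

*Proof of Lemma 2.* Let $G$ be stable. Conditions (A) and (P) give (R1) and (R2), and links between players pay. Filled gaps have reached ends. If $\beta<0$, then (A) forces $A_1=M$, because linking to all of $M$ and introducing it gives every new link value at least $m-\alpha_1>0$.

*Admissibility in setting I.* Suppose $ib$ does not pay, where $b\in M$. By (D) for $\{b\}$, player $i$ owns the unique gap $ab$ at $b$, and $\deg b+1\ge\alpha_i$. By (D) for $\{a,b\}$, we have $\deg a+\deg b\ge2\alpha_i$. Nobody else owns a gap at $b$, so all other links into $b$ pay. Hence $ib$ is excused.

*Admissibility in setting II.* If $\beta<0$, then $M$ is a clique and the links of player 1 into $M$ pay. Let her own every gap. Then (D) for singletons shows that all other links pay.

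Let $\beta>\Delta$, and suppose that $D=\{b\in A_i:\deg b<\alpha_i\}$ is non-empty for some $i$. Choose an ownership that gives $i$ only gaps whose ends have no other common player neighbour. By (D), she owns a gap $ab$ with $b\in D$ and $a\in A_i\setminus D$.

If some link $jb$ paid, then $j\ne i$ and $\alpha_j\le\deg b<\alpha_i\le\deg a$. By (R1), $j$ would be a second common neighbour of $a$ and $b$. So none of the $t\ge1$ links into $b$ pays.

By (D) for $\{b\}$, each of these $t$ players $j$ owns at least one gap at $b$, and at least $\alpha_j-\deg b\ge\beta+1-t$ of them. Therefore $t\le\Delta<\beta$, and
$$\Delta\ge t(\beta+1-t)=\beta+(t-1)(\beta-t)\ge\beta,\tag{1}$$
a contradiction. So $G$ is supported in both settings.

*Rule (R3).* Suppose an unfilled gap $ab$ has reached ends. Links into $a$ and $b$ cannot be excused, so they pay. By $(\dagger)$, player 1 is adjacent to both ends and gains by introducing them, a contradiction.

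*Rule (R4).* The case $\beta<0$ is done. Let $0\le\beta<1$, let $ab$ be a gap with $a$ reached, and suppose $1b\notin G$. As $0\le\beta<\Delta$, we are in setting I.

If $ab$ is filled, then $b$ is reached and $\deg b\ge m>\alpha_1-1$, contradicting (R1). Otherwise the links into $a$ pay, so $1a\in G$. Player 1 then gains at least $m-\alpha_1+1>0$ by linking to $b$ and filling $ab$, contradicting (A).

*The converse.* Let $G$ be closed and supported. Condition (P) is clear.

Consider a filled gap $ab$. An excused link into $b$ forces $\deg a>\deg b$ and is the only non-paying link into $b$. So at most one link into $\{a,b\}$ is excused. If there is one, let its player own $ab$. Otherwise player 1 is a common neighbour by $(\dagger)$, and any common neighbour may own $ab$. In setting II this covers every ownership.

A negative term in (D) comes from an excused link $ib$. It is compensated by the gap $ab$ if $a\notin D$, and by the term of $a$ if $a\in D$. Gaps are disjoint in setting I, so nothing is counted twice, and (D) holds.

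For (A), let $i$ link to a further set $T$. By (R3), each newly filled gap has an unreached end, which lies in $T$. Let $\rho(b)$ count the reached nodes that form a gap with $b$. Her gain is at most
$$\sum_{a\in T\text{ reached}}(\deg a+1-\alpha_i)+\sum_{b\in T\text{ unreached}}(m-\alpha_i+\rho(b)).$$
The terms of the first sum are nonpositive by (R1). Those of the second are at most $\rho(b)-\beta$, and there are three cases.

- If $\beta<0$, there are no unreached nodes, by (R4).
- If $\beta\ge\Delta$, then $\rho(b)\le\beta$.
- If $0\le\beta<\Delta$, we are in setting I with $\beta<1$, and (R4) gives $\rho(b)=0$.

So she does not gain, and Lemma 1 completes the proof. ∎

*Proof of Corollary 1.* It suffices to show that all links into $M$ pay. If $\beta<0$, every player links to the whole clique $M$, so they do. If $\beta>\Delta$ and one link into $b$ does not pay, then none does, since the costs are equal. The count leading to (1) needs only one ownership satisfying (D), and again gives a contradiction. ∎

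*Proof of Lemma 3.* Paying links keep paying. Suppose $ib$ is excused in $G$ and does not pay in $H\supseteq G$. Then $\deg_Hb<\alpha_i\le\deg_Gb+1$, so $b$ has the same edges in both graphs. Hence $ib$ is excused in $H$.

Now let $G$ be supported, and apply the rules. Links added by (R1) or (R2) pay, and gaps filled by (R3) have reached ends. It remains to consider a link $1b$ added by (R4) that does not pay in $\operatorname{cl}(G)$.

If $\beta<0$, then $M$ ends up a clique and $\deg b\ge m>\alpha_1$, so the link pays. Thus $0\le\beta<1$, we are in setting I, and $b$ has a unique gap $ab$. This gap is filled in $\operatorname{cl}(G)$, where
$$m\le\deg b<\alpha_1<m+1.$$
So $\deg b=m$, and player 1 is the only player adjacent to $b$.

Just before $1b$ was added, $b$ was therefore unreached, $ab$ was unfilled, and $a$ was reached. A link into $a$ at that moment came from (R1) or from $G$, where it could not be excused. It paid, so $\deg a\ge\alpha_1$ before $ab$ was filled.

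In $\operatorname{cl}(G)$ we thus have $1a$ by (R1), $\deg a\ge\alpha_1+1$ and $\deg b>\alpha_1-1$. So $1b$ is excused. ∎

*Running time in Theorem 2.* We keep an adjacency matrix and the degrees, and count a comparison with a cost as one operation.

To compute $\operatorname{cl}$, give each node $x$ two pointers into the sorted list of costs. They mark the players with $\alpha_i\le\deg x+1$ and those with $\alpha_i<\deg x+1$. The premise of (R1) or (R2) for a pair changes only when a pointer of one end passes the other end. Pointers only advance, so each pair is tested $O(1)$ times. Rules (R3) and (R4) cost $O(m)$ at the start and $O(m)$ per reached non-player.

To compute $\operatorname{core}$, repeatedly delete an inadmissible link or a filled gap with an unreached end. By Lemma 3, no edge of a supported subgraph is deleted, so the result is the core.

Keep the player neighbours of each node $x$ in a doubly linked list sorted by cost. If some neighbour's link to $x$ has negative value for her and is not excused, the same is true of the costliest neighbour, because two non-paying links into one node cannot be excused. Inspecting the two costliest neighbours therefore tests $x$ in constant time.

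After a deletion, only its ends and, in setting I, their gap partners need retesting. A node that becomes unreached costs $O(m)$ once. Each edge is deleted at most once, so both procedures take $O((n+m)^2)$ operations. ∎

## Appendix B. Where the Earlier Proofs Fail

The proof of [1, Lemma 2] takes a minimal profitable addition $F$ and a stable supergraph $E'$, and infers from minimality that adding only $F\cap E'$ does not help the player. However, $F\cap E'$ may consist of introductions that somebody else makes in $E'$. In Example 1 these are $ac$ and $bc$, which help her although she cannot create them without linking to $c$. The same example contradicts [1, Theorem 5], according to which, with equal costs, every reached non-player is adjacent to all players.

The proof of [1, Theorem 2] also asserts that no deletion becomes profitable after a minimal addition by a coalition. In Theorem 3, the addition of $\ell g_I$ and $\ell h$ is profitable although neither link alone is, and $\ell$ then gains by dropping $\ell h$.
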